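# On the Existence of No-Gap Second-Order Conditions and the Universality of Curvature Terms in the Optimal Control of the Obstacle Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether local optimality in Tikhonov regularized optimal control problems for the obstacle problem can be decided by a second-order condition. We work in dimensions two and three, without control constraints, and with obstacles that are negative on the boundary. For a smooth obstacle, we prove that positivity of the second subderivative characterizes quadratic growth at all strongly stationary points, for all objectives, if and only if the obstacle is subharmonic. For every other smooth obstacle, there are two tracking problems with smooth data and stationary points that have the same one-point contact set, the same Taylor series there, and the same coercive second subderivative. One of them satisfies a quadratic growth condition, and the other is not locally optimal. The characterization is restored by a capacitary growth condition on the adjoint state, whose order is optimal, together with a known condition on the remaining multiplier. For contact sets of zero capacity, a two-sided version of the capacitary condition yields an explicit curvature term. In three dimensions, every signed measure on a suitable small planar set of zero capacity occurs as such a term.

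**Keywords:** obstacle problem, optimal control, no-gap second-order condition, second subderivative, capacity, subharmonic obstacle

**MSC:** 35J86, 49J40, 49K21, 31B15

## 1 Introduction

This paper addresses the question of whether second-order information decides local optimality in the problem

$$
\begin{aligned}
\text{Minimize}\quad & j(y)+\frac\alpha2\|u\|_{L^2}^2\\
\text{w.r.t.}\quad &(y,u)\in H_0^1(\Omega)\times L^2(\Omega)\\
\text{s.t.}\quad & y\in K,\quad \langle-\Delta y-u,v-y\rangle\ge0\quad\forall v\in K,
\end{aligned}\tag{P}
$$

where $K:=\{v\in H_0^1(\Omega)\mid v\ge\psi\}$. Throughout, $\Omega$ is a smooth bounded domain of dimension $d\in\{2,3\}$, and $\psi<0$ on $\partial\Omega$.

For smooth control problems with a Tikhonov term, quadratic growth at a stationary point is typically equivalent to the positivity of the second derivative. The control-to-state map of (P) is only directionally differentiable, and the known sufficient conditions need further hypotheses. Sign or size restrictions on the data or the dual variables appear in [Mignot 1976; Kunisch, Wachsmuth 2012; Ahmad Ali et al. 2020]. The closest work is [Christof, Wachsmuth 2019], cited below as [CW]. It weakens these restrictions and shows that they are unnecessary for subharmonic obstacles. It also gives strongly stationary points that are not optimal although the classical second-order form is coercive. In one example, the contact set is a single point. The authors attribute this to distributional curvature terms and leave their analysis open.

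No-gap theories for other non-smooth problems [Christof, Wachsmuth 2018; Clason et al. 2021; Wachsmuth, Wachsmuth 2022] suggest that the extra hypotheses might disappear once all curvature terms are included. This amounts to working with the weak second subderivative, which takes into account every weakly convergent sequence of directions. We show that the hypotheses do not disappear, and we determine the curvature terms for contact sets of zero capacity under a growth condition.

- For a smooth obstacle, the second subderivative gives a no-gap condition for all objectives if and only if $\Delta\psi\ge0$ (Theorem 6.1, Corollary 6.2). For $d=3$ and the strong second epi-derivative, the test fails even with polynomial data (Theorem 6.4).
- For arbitrary contact sets, the no-gap condition holds under the multiplier condition of [CW] and a capacitary relaxation of its condition on the adjoint state (Theorem 3.1). The order of this relaxation cannot be improved.
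- If the contact set has zero capacity and the capacitary condition holds in two-sided form, the curvature term is given by an explicit formula. When a second-order expansion exists, the term is represented by a signed measure (Theorem 4.3).
- Fix a smooth non-subharmonic obstacle and a compact set of zero capacity in a small flat disc on which $\Delta\psi<0$. A single smooth desired state produces all continuous pointwise costs of the downward displacement on this set as second-order blow-up limits (Theorem 5.4). For $d=3$, every signed measure on the set occurs in an exact expansion (Theorem 5.5).

We also obtain a converse to the uniqueness result [CW, Corollary 5.3]: every smooth non-subharmonic obstacle admits a tracking problem with infinitely many local solutions. The general nonuniqueness theorem of [Christof, Hafemeyer 2022] does not apply here, since it needs a freely chosen desired control.

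Our constructions combine two classical ideas. Flat perturbations of a singular solution were used in [Schaeffer 1977] to produce irregular contact sets. Small obstacles are known to act through their capacity [Carbone, Colombini 1980; Cioranescu, Murat 1982]; see [Rauls, Wachsmuth 2020] for related effects in generalized first derivatives. We use the adjoint state to give such obstacles weights of arbitrary sign and size, at infinitely many scales.

The paper is organized as follows.

Section 2 fixes the notation and collects the tools. Section 3 proves the no-gap condition for subharmonic obstacles and under capacitary compatibility. Section 4 computes the curvature term for contact sets of zero capacity. Section 5 contains the basic construction and the universality theorems. Section 6 presents the counterexamples and the resulting characterization of subharmonic obstacles.

## 2 Notation, Standing Assumptions and Known Results

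We write $s_\pm:=\max(0,\pm s)$ and use $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(\Omega)$. The symbol $\|\cdot\|_*$ denotes a fixed multiple of the $H^2(\Omega)$-norm that dominates the $C^{0,1/2}(\bar\Omega)$-norm. Balls $B_r$ without a specified center are centered at the origin, and $\mathbf e$ is the first unit vector. The letters $c,C$ denote generic positive constants.

**Assumption 2.1 (Standing Assumptions).**

- $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded domain with $C^\infty$-boundary.
- $\psi\in H^2(\Omega)$ satisfies $\psi<0$ on $\partial\Omega$, and $\alpha>0$.
- $j:H_0^1(\Omega)\to\mathbb R$ is twice continuously Fréchet differentiable and bounded from below.

Let $T:=(-\Delta)^{-1}$ with homogeneous Dirichlet conditions. Its kernel is bounded by $C|x-y|^{-1}$ for $d=3$ and by $C(1+|\log|x-y||)$ for $d=2$. The gradient of the kernel is bounded by $C|x-y|^{1-d}$.

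We use standard properties of the $H_0^1(\Omega)$-capacity, see [Fukushima et al. 2011, Chapter 2]. It is countably subadditive and continuous along decreasing sequences of compact sets. Points have zero capacity, and $(d-1)$-dimensional balls have positive capacity. Every Borel set $E\Subset\Omega$ has an equilibrium potential $e_E\in H_0^1(\Omega)$ with $0\le e_E\le1$ and $e_E=1$ quasi-everywhere on $E$. The measure $m_E:=-\Delta e_E\ge0$ is supported in $\bar E$, and $m_E(\Omega)=\|\nabla e_E\|^2=\operatorname{cap}E$. Moreover,

$$
e_{E\cup E'}\le e_E+e_{E'},\qquad e_E(x)\le \frac{C\operatorname{cap}E}{\operatorname{dist}(x,E)}.\tag{2.1}
$$

For a quasi-continuous Borel function $g\ge0$, the Choquet integral is

$$
\int_E g\,\mathrm d\operatorname{cap}:=\int_0^\infty\operatorname{cap}(E\cap\{g>s\})\,\mathrm ds.
$$

If $0\le\lambda\in L^2(\Omega)$ and $0\le v\in H^1(\Omega)$ is superharmonic, then testing with $(T\lambda-v)_+$ gives the domination principle

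$$
T\lambda\le v\ \text{ a.e. in }\{\lambda>0\}\quad\Longrightarrow\quad T\lambda\le v\ \text{ a.e. in }\Omega.\tag{2.2}
$$

For $u\in L^2(\Omega)$, the obstacle problem in (P) has a unique solution $y=S(u)\in H^2(\Omega)$. Its multiplier $\lambda:=-\Delta y-u\ge0$ satisfies $\lambda(y-\psi)=0$, see [CW, Theorem 2.2]. The usual energy estimate and (2.2) give

$$
\|\nabla(S(u+h)-S(u))\|^2\le(h,Th),\qquad \|S(u+h)-S(u)\|_{L^\infty}\le2\|Th\|_{L^\infty}.\tag{2.3}
$$

We denote the reduced objective by $F(u):=j(S(u))+\frac\alpha2\|u\|^2$.

Given a control $\bar u$ with state $\bar y$ and multiplier $\bar\lambda$, we set

$$
w:=\bar y-\psi,\qquad A:=\{w=0\},\qquad L_t:=\{w\le t\},\qquad \bar p:=-\alpha\bar u.
$$

The control $\bar u$ is *strongly stationary* if $\bar p$ belongs to the cone

$$
\{v\in H_0^1(\Omega)\mid v\ge0\text{ quasi-everywhere on }A,\ (\bar\lambda,v)=0\}
$$

and $\bar\eta:=j'(\bar y)+\Delta\bar p$ is non-negative on this cone. Local solutions are strongly stationary, and all directional derivatives of $F$ at a strongly stationary point are non-negative [Mignot 1976; CW, Section 2]. By [CW, Lemmas 3.1, 3.2], the state $y$ and multiplier $\lambda$ of $\bar u+h$ then satisfy

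$$
\begin{aligned}
F(\bar u+h)-F(\bar u)={}&(\bar p,\lambda)+\langle\bar\eta,y-\bar y\rangle+\frac\alpha2\|h\|^2\\
&+\int_0^1(1-s)j''(\bar y+s(y-\bar y))(y-\bar y)^2\,\mathrm ds,
\end{aligned}\tag{2.4}
$$

and both $\bar\eta$ and $\bar\lambda$ annihilate $(y-\bar y)_-$.

**Definition 2.2 (Second Subderivative, Quadratic Growth).** At a strongly stationary point, we define

$$
F''(\bar u;h):=\inf\Big\{\liminf_{n\to\infty}\frac{F(\bar u+t_nh_n)-F(\bar u)}{t_n^2/2}\ \Big|\ t_n\searrow0,\ h_n\rightharpoonup h\text{ in }L^2(\Omega)\Big\}.
$$

*Quadratic growth* holds at $\bar u$ if $F(\bar u+h)\ge F(\bar u)+c\|h\|^2$ for some $c>0$ and all $h$ of sufficiently small norm.

Clearly, local optimality implies $F''(\bar u;\cdot)\ge0$. Our last tool is a weighted version of the $L^1$-estimate in [CW, Theorem 2.3].

**Lemma 2.3 (Weighted Stability of Multipliers).** For $i=1,2$, let $0\le v_i\in H^2(\Omega)$ and $0\le\lambda_i\in L^2(\Omega)$ satisfy $\lambda_iv_i=0$ and $\Delta v_i=g_i-\lambda_i$. Then, for all $0\le e\in H_0^1(\Omega)$,

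$$
(e,|\lambda_1-\lambda_2|)\le(e,|g_1-g_2|)-(\nabla e,\nabla|v_1-v_2|).
$$

*Proof.* Put $v:=v_1-v_2$. Where $v\ne0$, complementarity gives

$$
\operatorname{sgn}(v)\Delta v\ge|\lambda_1-\lambda_2|-|g_1-g_2|.
$$

Almost everywhere in $\{v=0\}$, we have $\Delta v=0$, so both sides vanish. The claim follows from the distributional inequality $\Delta|v|\ge\operatorname{sgn}(v)\Delta v$ of [Kato 1972] and density. ∎

## 3 No-Gap Conditions for Subharmonic Obstacles and under Capacitary Compatibility

We begin with two situations in which the second subderivative does characterize quadratic growth. The contact set is arbitrary here.

**Theorem 3.1 (No-Gap Condition).** Let $\bar u$ be strongly stationary. Suppose that one of the following holds:

(i) $\Delta\psi\ge0$ a.e. in $\Omega$.

(ii) $\bar\eta+\beta\bar\lambda\ge0$ for some $\beta\ge0$, and

$$
\int_{\{0<w\le t\}}\bar p_-\,\mathrm d\operatorname{cap}=O(t)\qquad\text{as }t\searrow0.\tag{3.1}
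$$

Then quadratic growth holds at $\bar u$ if and only if $F''(\bar u;h)>0$ for all $h\ne0$.

*Proof.* Necessity follows from the weak lower semicontinuity of the norm. For sufficiency, we show that all small $h$ satisfy

$$
F(\bar u+h)-F(\bar u)\ge\frac\alpha4\|h\|^2-C\|h\|\,\|Th\|_{L^\infty}.\tag{3.2}
$$

The usual contradiction argument, cf. [Christof, Wachsmuth 2018], then applies. If quadratic growth fails, there are $t_n\searrow0$ and $h_n\rightharpoonup h$ with $\|h_n\|=1$ and $F(\bar u+t_nh_n)-F(\bar u)\le o(t_n^2)$. Hence $F''(\bar u;h)\le0$, so $h=0$. But then $Th_n\to0$ uniformly, contradicting (3.2).

To prove (3.2), let $y$ and $\lambda$ belong to $u:=\bar u+h$. By (2.3), we have $\|y-\bar y\|_{H^1}^2\le C\|h\|\|Th\|_{L^\infty}$.

Ad (i): Put $u_y:=-\Delta y$. By [CW, Theorem 4.3], $\bar u=-\Delta\bar y$ and $\|u\|^2\ge\|u_y\|^2+\|u-u_y\|^2$. The map $S$ is affine on the segment from $\bar u$ to $u_y$. Stationarity therefore gives $\langle j'(\bar y),y-\bar y\rangle+\alpha(\bar u,u_y-\bar u)\ge0$. Consequently,

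$$
F(u)-F(\bar u)\ge\frac\alpha2\|u_y-\bar u\|^2+\frac\alpha2\|u-u_y\|^2-C\|y-\bar y\|_{H^1}^2,
$$

which implies (3.2).

Ad (ii): Since $(\lambda,y-\bar y)\le0$, we have

$$
\langle\bar\eta,y-\bar y\rangle\ge-\beta(\bar\lambda-\lambda,y-\bar y)\ge-\beta(h,y-\bar y)\ge-C\|h\|\|Th\|_{L^\infty}.
$$

Put $t:=2\|Th\|_{L^\infty}$. By (2.3), $\lambda$ vanishes outside $L_t$. For a Borel set $E\subset\{0<w\le t\}$, Lemma 2.3 with the superharmonic weight $e_E$ yields

$$
\int_E\lambda\,\mathrm dx\le(e_E,|\lambda-\bar\lambda|)\le(e_E,|h|)=\int T|h|\,\mathrm dm_E\le C\|h\|\operatorname{cap}E.
$$

We integrate over the level sets of $\bar p_-$ and use $\bar p\ge0$ a.e. on $A$. By (3.1), this gives $(\bar p_-,\lambda)\le Ct\|h\|$. Now (3.2) follows from (2.4). ∎

**Remark 3.2.**

- The assumption $\bar p+\beta w\ge0$ near $A$ in [CW, Theorem 3.3] implies (3.1).
- Theorem 6.1 shows that $O(t)$ cannot be replaced by any non-decreasing $g(t)$ with $g(t)/t\to\infty$. This is the sense in which (3.1) is optimal. We do not claim that it is necessary at each individual point.

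## 4 The Curvature Term of a Contact Set with Zero Capacity

In this section, $\bar u$ is strongly stationary, $A\neq\emptyset$, and $\operatorname{cap}A=0$. Then $\bar\lambda=\bar\eta=0$, and $\operatorname{cap}L_t\to0$ as $t\searrow0$. The classical second-order form is

$$
Q(h):=j''(\bar y)(Th)^2+\alpha\|h\|^2.
$$

For small $\phi\in H^2(\Omega)$, let $\lambda_\phi$ be the multiplier for the control $\bar u$ and the obstacle $\psi+\phi$. It is characterized by

$$
\lambda_\phi\ge0,\qquad v_\phi:=w-\phi+T\lambda_\phi\ge0,\qquad\lambda_\phi v_\phi=0.\tag{4.1}
$$

Note that $\{v_\phi=0\}\subset\{w\le\phi\}$. Moreover, $\lambda_{-Th}$ is the multiplier of $\bar u+h$ for the original obstacle.

**Lemma 4.1 (Bounds for the Contact Force).** Let $E\Subset\Omega$ be Borel, let $D\subset\Omega$ be compact, and put $s:=\sup_E(\phi-w)_+$. Then

$$
T(\mathbb 1_E\lambda_\phi)\le s\,e_E,\qquad\int_E\lambda_\phi\,\mathrm dx\le s\operatorname{cap}E,\tag{4.2}
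$$

$$
\int_E\lambda_\phi\,\mathrm dx\ge\operatorname{cap}(D)\,\min_D\big(\phi-w-T(\mathbb 1_{\Omega\setminus E}\lambda_\phi)\big).\tag{4.3}
$$

*Proof.* The first inequality follows from (4.1) and (2.2). Integrating it against $m_E$ gives the second. For the third, use $\int_E\lambda_\phi\,\mathrm dx\ge(e_D,\mathbb 1_E\lambda_\phi)=\int T(\mathbb 1_E\lambda_\phi)\,\mathrm dm_D$ and $v_\phi\ge0$. ∎

In particular, $\|\phi\|_*\le t$ implies $\|\lambda_\phi\|_{L^1}\le t\operatorname{cap}L_t$ and $\|\nabla T\lambda_\phi\|^2\le t^2\operatorname{cap}L_t$. Thus (2.4) becomes

$$
F(\bar u+h)=F(\bar u)+\tfrac12Q(h)+(\bar p,\lambda_{-Th})+o(\|h\|^2).\tag{4.4}
$$

We evaluate the third term under the two-sided condition

$$
\int_{L_t}|\bar p|\,\mathrm d\operatorname{cap}=O(t)\qquad\text{as }t\searrow0.\tag{4.5}
$$

For small $r>0$, fix a maximal $r/2$-separated set $\{x_i\}\subset A$, and put $U_i:=B_r(x_i)$ and $U_i^*:=B_{2r}(x_i)$. The balls $U_i$ cover $L_t$ for small $t$. The overlap of the $U_i^*$ is bounded independently of $r$.

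**Lemma 4.2 (Localization).** Assume (4.5). There is a constant $C$ and, for every small $r$, a number $t(r)>0$ with the following property. If $t\le t(r)$, $\|\phi_i\|_*,\|\tilde\phi_i\|_*\le t$, and $|\phi_i-\tilde\phi_i|\le r^{1/2}t$ on $U_i^*$, then

$$
\sum_i\int_{U_i}|\bar p|\,|\lambda_{\phi_i}-\lambda_{\tilde\phi_i}|\,\mathrm dx\le Cr^{1/3}t^2.
$$

*Proof.* Let $E\subset L_t$ be Borel, fix $i$, and set $e:=T(\mathbb 1_{U_i^*}m_E)\in H_0^1(\Omega)$. Choose a standard cut-off function $\chi\in C_c^\infty(U_i^*)$ with $\chi=1$ on $U_i$. Below, $C_r$ denotes constants that may depend on $r$. The kernel bounds give

$$
\mathbb 1_{E\cap U_i}\le\chi e+C_r\operatorname{cap}E\quad\text{a.e.},\qquad\|\chi e\|\le Cr^{1/2}m_E(U_i^*).
$$

For $k:=|2\nabla\chi\cdot\nabla e+e\Delta\chi|$, they also give

$$
\|k\|_{L^1}\le C|\log r|\,m_E(U_i^*),\qquad\|k\|_{L^{6/5}}\le C_r\operatorname{cap}E.
$$

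Since $e$ is superharmonic, Lemma 2.3 and integration by parts yield

$$
(\chi e,|\lambda_{\phi_i}-\lambda_{\tilde\phi_i}|)\le(\chi e,|\Delta(\phi_i-\tilde\phi_i)|)+(k,|v_{\phi_i}-v_{\tilde\phi_i}|).
$$

By (4.2), we have $|v_{\phi_i}-v_{\tilde\phi_i}|\le r^{1/2}t+te_{L_t}$ on $U_i^*$. Furthermore, $\|e_{L_t}\|_{L^6}\le C(\operatorname{cap}L_t)^{1/2}$. Together with the $L^1$-bound on the multipliers, we obtain

$$
\int_{E\cap U_i}|\lambda_{\phi_i}-\lambda_{\tilde\phi_i}|\,\mathrm dx\le Cr^{1/3}t\,m_E(U_i^*)+C_r\,t\,(\operatorname{cap}L_t)^{1/2}\operatorname{cap}E.
$$

For small $t$, the sum over $i$ is therefore at most $Cr^{1/3}t\operatorname{cap}E$. Take $E=L_t\cap\{|\bar p|>s\}$, integrate over $s$, and use (4.5). ∎

The lemma reduces arbitrary perturbations to constant ones. For constants $0\le\tau\le\tau'\le\tau_0$ with $\tau_0$ small, (2.2) gives $0\le v_\tau-v_{\tau'}\le\tau'-\tau$. Define

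$$
\vartheta(x):=\inf\{\tau\in[0,\tau_0]\mid v_\tau(x)=0\},\qquad\inf\emptyset:=\infty.
$$

This is the amount by which the obstacle must be raised to bring $x$ into contact. We have $\vartheta\ge w$ and $\{v_\tau=0\}=\{\vartheta\le\tau\}$. Since $\Delta v_\tau=0$ a.e. on this set,

$$
0\le\lambda_\tau=\mathbb 1_{\{\vartheta\le\tau\}}\Delta w.\tag{4.6}
$$

For $z\in C(\bar\Omega)$ and small $t>0$, put

$$
\mathcal C_t(z):=\frac1{t^2}\int_{\{\vartheta\le tz\}}\bar p\,\Delta w\,\mathrm dx.
$$

**Theorem 4.3 (Explicit No-Gap Condition).** Let $\bar u$ be strongly stationary with $\operatorname{cap}A=0$, and assume (4.5).

(i) As $\|h\|\to0$,

$$
F(\bar u+h)=F(\bar u)+\tfrac12Q(h)+\int_{\{\vartheta+Th\le0\}}\bar p\,\Delta w\,\mathrm dx+o(\|h\|^2).
$$

(ii) The second subderivative is finite and given by

$$
F''(\bar u;h)=Q(h)+2\liminf_{t\searrow0}\mathcal C_t(-Th).
$$

Its non-negativity is necessary for local optimality. Its positivity for all $h\ne0$ is equivalent to quadratic growth.

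(iii) The limit $\lim_{t\searrow0}\mathcal C_t(-Th)$ exists for all $h$ if and only if $\tau^{-2}\bar p\lambda_\tau$ converges weakly-$*$ to a signed measure $\mu$ on $A$ as $\tau\searrow0$. In this case,

$$
F(\bar u+h)=F(\bar u)+\tfrac12Q(h)+\int_A(Th)_-^2\,\mathrm d\mu+o(\|h\|^2).\tag{4.7}
$$

*Proof.* By (4.2) and (4.5), we have $(|\bar p|,\lambda_\tau)\le C\tau^2$. Hence $|\mathcal C_t(z)|\le C\|z\|_{L^\infty}^2$.

Ad (i): Let $\phi:=-Th$, and let $\tau_i^-$ and $\tau_i^+$ be its minimum and maximum on $\bar U_i$. By (4.6),

$$
\lambda_{\tau_i^-}\le\mathbb 1_{\{\vartheta\le\phi\}}\Delta w\le\lambda_{\tau_i^+}\qquad\text{on }U_i.
$$

Apply Lemma 4.2, with $t$ a fixed multiple of $\|h\|$, to the pairs $(\phi,\tau_i^-)$ and $(\tau_i^+,\tau_i^-)$. For small $h$, we get

$$
\big(|\bar p|,|\lambda_\phi-\mathbb 1_{\{\vartheta\le\phi\}}\Delta w|\big)\le Cr^{1/3}\|h\|^2.
$$

Since $r$ is arbitrary, the claim follows from (4.4).

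Ad (ii): If $h_n\rightharpoonup h$, then $Th_n$ is bounded in $H^2(\Omega)$ and converges uniformly. For $t_n\searrow0$, Lemma 4.2 therefore gives

$$
(\bar p,\lambda_{-t_nTh_n}-\lambda_{-t_nTh})=o(t_n^2).
$$

As $Q$ is weakly lower semicontinuous, (4.4) shows that constant sequences suffice in Definition 2.2. The formula follows from (i), and the equivalence from Theorem 3.1.

Ad (iii): Suppose that the measures converge. Let $\{\chi_i\}$ be a continuous partition of unity near $A$ subordinate to $\{U_i\}$, and let $\phi:=-Th$. By Lemma 4.2, $(\bar p,\lambda_\phi)$ differs by at most $Cr^{1/3}\|h\|^2$ from

$$
\sum_i(\chi_i\bar p,\lambda_{\phi(x_i)})=\sum_i\phi(x_i)_+^2\int\chi_i\,\mathrm d\mu+o(\|h\|^2).
$$

The last sum differs from $\int\phi_+^2\,\mathrm d\mu$ by at most $Cr^{1/2}\|h\|^2$. This proves (4.7) and the existence of the limits.

Conversely, suppose that the limits exist. For small $t$, the value $\mathcal C_t(z)$ depends only on $z$ near $A$. It therefore converges for every $z\in C^\infty(\bar\Omega)$. Let $\varphi$ be smooth with $|\varphi|\le1$, and let $\varepsilon>0$ be small. Fubini's theorem gives

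$$
\int_{-1}^1\mathcal C_t(s+\varepsilon\varphi)\,\mathrm ds=\frac1{t^2}\int_\Omega\Big(1+\varepsilon\varphi-\frac\vartheta t\Big)_+\bar p\,\Delta w\,\mathrm dx.
$$

Subtract the same identity for $\varepsilon=0$. Using Lemma 4.2 with $r=\varepsilon^2$, we find for small $t$

$$
\begin{aligned}
&\Big|\frac1\varepsilon\int_{-1}^1\big(\mathcal C_t(s+\varepsilon\varphi)-\mathcal C_t(s)\big)\,\mathrm ds-\frac{(\varphi\bar p,\lambda_t)}{t^2}\Big|\\
&\qquad\le\frac2{t^2}\big(|\bar p|,\lambda_{(1+\varepsilon)t}-\lambda_{(1-\varepsilon)t}\big)\le C\varepsilon^{2/3}.
\end{aligned}
$$

The integral over $s$ converges as $t\searrow0$ by dominated convergence. Since $\varepsilon$ is arbitrary, $t^{-2}(\varphi\bar p,\lambda_t)$ converges as well. The measures $t^{-2}\bar p\lambda_t$ are bounded and their supports shrink to $A$, so the claim follows. ∎

## 5 Universality of Curvature Terms for Non-Subharmonic Obstacles

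We now ask which curvature terms occur. In this section and in Section 6.1, $\psi\in C^\infty(\bar\Omega)$ is fixed and not subharmonic, and

$$
j(y)=\tfrac12\|y-y_d\|^2,\qquad Q(h)=\|Th\|^2+\alpha\|h\|^2.
$$

Only the desired state $y_d$ varies.

After a translation, $0\in\Omega$ and $f:=-\Delta\psi$ satisfies $f(0)>0$. Write $x=(x',x_d)$ and set

$$
P(x):=\tfrac12f(x',0)x_d^2+\tfrac16\partial_df(x',0)x_d^3.
$$

Fix $r_0<1/4$ and $c_0>0$ such that $B_{3r_0}\Subset\Omega$ and $P\ge2c_0x_d^2$ on $B_{3r_0}$. On this ball, $|\Delta P-f|\le Cx_d^2$. Let

$$
\Sigma:=B_{r_0}\cap\{x_d=0\},
$$

and let $A\subset\Sigma$ be non-empty and compact with $\operatorname{cap}A=0$. Such a set is nowhere dense in $\Sigma$.

**Definition 5.1 (Model Point).** A *model point with contact set $A$* is a control $\bar u\in C_c^\infty(\Omega)$ such that $\bar y:=T\bar u\ge\psi$, $\{\bar y=\psi\}=A$, and $\bar y-\psi-P$ vanishes to infinite order on $A$. Its desired state is $y_d:=\bar y-\alpha\Delta\bar u\in C^\infty(\bar\Omega)$.

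A model point is strongly stationary for its desired state, with $\bar\lambda=\bar\eta=0$. All model points with the same contact set have the same Taylor series of $\bar y$, $\bar u$, $\bar p$ and $y_d$ on $A$.

We construct model points by placing small flat wells in the gap function $w$. For a large constant $C_1\geq1$, put

$$
\delta(t):=C_1\exp(-|\log t|^{1/2}),\qquad0<t<1,
$$

and define $t_*$ by $\delta(t_*)=r_0$.

A *system of wells* consists of closed $(d-1)$-dimensional balls $D_k\subset\Sigma$ with centers $\xi_k$ and radii $\rho_k>0$, outer radii $r_k\ge\rho_k$, levels $t_k>0$, and weights $\kappa_k\in\mathbb R$, where $k\in\mathbb N$. With

$$
c_k:=\operatorname{cap}D_k,\qquad\sigma_k:=t_k+|\kappa_k|/c_k,
$$

we require the following:

- The closed $(d-1)$-dimensional balls with centers $\xi_k$ and radii $4r_k$ are pairwise disjoint and lie in $\Sigma\setminus A$.
- $\operatorname{dist}(\xi_k,A)\to0$.
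- $\sigma_k<1$ and $\delta(\sigma_k)<r_k$ for all $k$.

For such a system, define

$$
\begin{gathered}
I(t):=\{k\mid t_k\le t\le\sigma_k\},\qquad Z(t):=\Big(A\cup\bigcup_{t_k\le t}D_k\Big)+\bar B_{\delta(t)},\\
N_k:=D_k+\bar B_{\delta(\sigma_k)},\qquad Y_k:=Z(\sigma_k)\setminus N_k,\\
\varepsilon_k:=(\operatorname{diam}N_k)^{1/2}+\Big(\frac{\operatorname{cap}N_k}{c_k}-1\Big)+\max_{D_k}e_{Y_k}.
\end{gathered}
$$

Observe that $\operatorname{dist}(D_k,Y_k)\ge2r_k$ and $\operatorname{cap}Z(t)\to0$ as $t\searrow0$.

**Lemma 5.2 (Effect of a System of Wells).** Let $C_1$ be sufficiently large. For every system of wells, there is a model point with contact set $A$ such that, for $\phi=-Th$ and $\|\phi\|_*\le t\le t_*$,

$$
\begin{aligned}
&\Big|F(\bar u+h)-F(\bar u)-\tfrac12Q(h)-\sum_{k\in I(t)}\kappa_k(\phi(\xi_k)-t_k)_+\Big|\\
&\qquad\le Ct^2\operatorname{cap}Z(t)+Ct\sum_{k\in I(t)}\varepsilon_k|\kappa_k|
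\end{aligned}\tag{5.1}
$$

and

$$
\int_{L_t}|\bar p|\,\mathrm d\operatorname{cap}\le Ct+\sum_{k\in I(t)}(1+\varepsilon_k)|\kappa_k|.\tag{5.2}
$$

The constants $C_1$ and $C$ do not depend on the wells.

*Proof.* *Step 1: Construction.* The set $Z:=A\cup\bigcup_kD_k$ is compact. By [Stein 1970, Chapter VI, Theorem 2], there is a function $\varrho$ on $\mathbb R^{d-1}$, smooth off $Z$, with

$$
c\operatorname{dist}(\cdot,Z)\le\varrho\le\operatorname{dist}(\cdot,Z),\qquad|\nabla^m\varrho|\le C_m\varrho^{1-m}.
$$

The constants are independent of $Z$. For $\varepsilon_0>0$, the function $a_0:=\varepsilon_0\exp(-\log^2\varrho)$, extended by zero to $Z$, is smooth and vanishes to infinite order on $Z$.

Choose a smooth $\zeta:\mathbb R^{d-1}\to[0,1]$ that equals one for $|x'|\le2$ and vanishes for $|x'|\ge3$. Put $\zeta_k:=\zeta((\cdot-\xi_k)/r_k)$ and

$$
a:=a_0+\sum_kt_k\zeta_k,\qquad q:=\sum_k\frac{\kappa_k}{c_k}\zeta_k.
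$$

The supports of the $\zeta_k$ are disjoint, $r_k\to0$, and $\delta(\sigma_k)<r_k$ implies $\sigma_k\le\exp(-\log^2C_1-\log^2r_k)$. Hence both series converge in every $C^m$-norm. The functions $a$ and $q$ vanish to infinite order on $A$, and $a>0$ off $A$. Their $C^4$-norms on $\{|x'|\le3r_0\}$ are as small as we like, uniformly in the wells, if $\varepsilon_0$ is small and $C_1$ is large.

Take $0\le u_0\in C_c^\infty(\Omega)$ so large that $Tu_0>\psi$ on $\bar\Omega$. This is possible because $\psi<0$ near $\partial\Omega$. Let $\chi\in C_c^\infty(B_{3r_0})$ satisfy $0\le\chi\le1$ and $\chi=1$ on $B_{2r_0}$. With $\Delta'$ the Laplacian in $x'$, define

$$
w:=\chi\Big(a+P+\frac12\Big(\frac q\alpha-\Delta'a\Big)x_d^2\Big)+(1-\chi)(Tu_0-\psi),\qquad\bar u:=-\Delta(\psi+w).
$$

By the smallness of $a$ and $q$, the factor multiplying $\chi$ is at least $a+c_0x_d^2$. Thus $\bar u$ is a model point with contact set $A$. Since $\bar p=\alpha(\Delta w-f)$, we have in $B_{2r_0}$

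$$
w(x',0)=a(x'),\qquad w\ge a+c_0x_d^2,\qquad|\bar p-q|\le Cx_d^2\le Cw.\tag{5.3}
$$

*Step 2: The adjoint state on $L_t$.* Let $x\in L_t$ with $t\le t_*$. If $C_1$ is large, then $t_*<\min(Tu_0-\psi)$, and so $a_0(x')+c_0x_d^2\le t$. After enlarging $C_1$ once more, this implies $\operatorname{dist}(x,Z)\le\delta(t)$. In particular, $x\in B_{2r_0}$.

Suppose that $\zeta_k(x')\ne0$ and $\sigma_k\ge t$. Since $\delta(t)<r_k$, a point of $Z$ nearest to $x$ lies in $D_k$. Therefore $x\in N_k$, $\zeta_k(x')=1$, and $t_k\le w(x)\le t$, so that $k\in I(t)$. This shows in particular that $x$ is not within distance $\delta(t)$ of a well with $t_k>t$. Hence $L_t\subset Z(t)$.

Wells with $\sigma_k<t$ satisfy $|\kappa_k|/c_k<t$. Consequently, (5.3) gives

$$
\Big|\bar p-\sum_{k\in I(t)}\frac{\kappa_k}{c_k}\mathbb 1_{N_k}\Big|\le Ct\qquad\text{on }L_t.\tag{5.4}
$$

The sets $N_k$ are disjoint, so (5.2) follows from the subadditivity of the capacity.

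*Step 3: The contact force in a well.* Let $k\in I(t)$. We have $w\ge t_k$ on $N_k$ and $w=t_k$ on $D_k$. Moreover, $|\phi-\phi(\xi_k)|\le t(\operatorname{diam}N_k)^{1/2}$ on $N_k$. Outside $N_k$, the multiplier $\lambda_\phi$ is concentrated on $Y_k$, so (4.2) gives $T(\mathbb 1_{\Omega\setminus N_k}\lambda_\phi)\le te_{Y_k}$. Applying (4.2) and (4.3) with $E=N_k$ and $D=D_k$, we obtain

$$
\Big|\frac1{c_k}\int_{N_k}\lambda_\phi\,\mathrm dx-(\phi(\xi_k)-t_k)_+\Big|\le C\varepsilon_kt.\tag{5.5}
$$

Finally, (2.4) reads

$$
F(\bar u+h)-F(\bar u)=(\bar p,\lambda_\phi)+\tfrac12\|Th+T\lambda_\phi\|^2+\tfrac\alpha2\|h\|^2,
$$

and $\|T\lambda_\phi\|\le C\|\lambda_\phi\|_{L^1}\le Ct\operatorname{cap}Z(t)$. Combining this with (5.4) and (5.5) proves (5.1). ∎

The lemma allows us to prescribe the objective independently at infinitely many scales.

**Proposition 5.3 (Prescribing the Objective Scale by Scale).** For $n\in\mathbb N$, consider finite sums

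$$
\Theta_n(z):=\sum_i\kappa_{n,i}(z(\xi_{n,i})-\tau_{n,i})_+,\qquad\kappa_{n,i}\in\mathbb R,\quad\tau_{n,i}>0.
$$

Assume that all points $\xi_{n,i}\in\Sigma\setminus A$ are distinct and that $\max_i\operatorname{dist}(\xi_{n,i},A)\to0$. Let $\eta_n\to0$ satisfy $0<\eta_n<\min(1,\min_i\tau_{n,i})$. Let $g:[0,\infty)\to[0,\infty)$ be non-decreasing with $g(t)/t\to\infty$ as $t\searrow0$.

Then there are a model point with contact set $A$ and numbers $s_n\in(0,1)$ with $s_n\le\eta_n\eta_{n-1}s_{n-1}$ such that

$$
\big|F(\bar u+h)-F(\bar u)-\tfrac12Q(h)-s_n^2\Theta_n(-Th/s_n)\big|\le\eta_nt^2\tag{5.6}
$$

whenever $n\ge2$, $\eta_ns_n\le t\le\eta_{n-1}s_{n-1}$ and $\|Th\|_*\le t$. Moreover, $|\bar p|\le g(w)$ near $A$.

*Proof.* We index the wells by $k=(n,i)$ and call $n$ their generation. The set $A':=A\cup\{\xi_k\}_k$ is compact and has zero capacity. Each $\xi_k$ is isolated in $A'$, so we can fix admissible outer radii $r_k$.

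Give all wells of generation $n$ the same radius $\rho_n\le r_k$, with $\rho_n$ decreasing. Put $\Gamma_n:=\operatorname{cap}(A'+\bar B_{2\rho_n})$. By choosing $\rho_n$ small, we can make

$$
R_n:=\Gamma_n+\sum_ic_{(n,i)}+\frac1{\eta_n}\sum_i|\kappa_{n,i}|\Big(\rho_n^{1/2}+\frac{\Gamma_n}{r_{(n,i)}}\Big)
$$

an arbitrarily small multiple of $\eta_n$.

Having fixed all radii, set $t_k:=s_n\tau_{n,i}$ and $\kappa_k:=s_n\kappa_{n,i}$. Then $\sigma_k$ is a fixed multiple of $s_n$. Starting with $\eta_0=s_0=1$, choose $s_n\le\eta_n\eta_{n-1}s_{n-1}$ recursively so small that, throughout generation $n$,

$$
\sigma_k<\eta_{n-1}s_{n-1},\quad\delta(\sigma_k)<\rho_n,\quad\delta(s_n)\le\rho_{n+1},\quad\operatorname{cap}N_k\le(1+\rho_n)c_k.
$$

This defines a system of wells.

If $n\ge2$ and $t\le\eta_{n-1}s_{n-1}$, all wells of earlier generations have $t_k>t$. Therefore $Z(t)\subset A'+\bar B_{2\rho_n}$. By (2.1), the wells of generation $n$ satisfy $\varepsilon_k\le C(\rho_n^{1/2}+\Gamma_n/r_k)$.

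If also $t\ge\eta_ns_n$, all wells of later generations have $\sigma_k<t$. Hence $I(t)$ is contained in generation $n$. A well of generation $n$ outside $I(t)$ contributes zero to $s_n^2\Theta_n(-Th/s_n)$ if $t_k>t$. It contributes at most $|\kappa_k|t\le c_kt^2$ in absolute value if $\sigma_k<t$. By (5.1), the left-hand side of (5.6) is thus at most $CR_nt^2$, which proves (5.6).

For the last assertion, note that $M_k:=|\kappa_k|/(c_kt_k)$ does not depend on $s_n$. We may therefore also require $2M_kt\le g(t)$ for all $t\le t_k$. Then $|q|=M_kt_k\zeta_k\le g(w)/2$ wherever $\zeta_k\neq0$ in $B_{2r_0}$. The claim follows from (5.3). ∎

**Theorem 5.4 (A Universal Desired State).** Let $\psi\in C^\infty(\bar\Omega)$ be non-subharmonic, and let $A\subset\Sigma$ be non-empty and compact with $\operatorname{cap}A=0$. There is one model point with contact set $A$ that has the following property. For every finite signed measure $\mu$ on $A$ and every $\theta\in C(A\times\mathbb R)$ that vanishes on $A\times(-\infty,0]$, there is a sequence $t_n\searrow0$ with

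$$
\frac{F(\bar u+t_nh)-F(\bar u)}{t_n^2}\longrightarrow\tfrac12Q(h)+\int_A\theta(x,-Th(x))\,\mathrm d\mu(x)
$$

uniformly on bounded subsets of $L^2(\Omega)$. For the associated desired state, (P) has infinitely many local solutions.

*Proof.* Bounded subsets of $H^2(\Omega)$ are uniformly bounded and equicontinuous. Riemann sums in $x$ and piecewise affine approximation in the second variable therefore approximate $z\mapsto\int\theta(x,z(x))\,\mathrm d\mu$, uniformly on such sets, by finite sums

$$
\sum_i\kappa_i(z(\xi_i)-\tau_i)_+.
$$

We may take $\kappa_i$ and $\tau_i>0$ rational and $\xi_i$ in a fixed countable dense subset of $A$.

List these countably many sums so that each occurs infinitely often. Move all their points to distinct points of $\Sigma\setminus A$. In the $n$-th sum, move them by at most $1/n$, and by so little that the sum changes by at most $\|z\|_*/n$. Now apply Proposition 5.3. For fixed $R>0$ and large $n$, (5.6) applies with $t=Rs_n$. A suitable subsequence of $(s_n)$ thus gives the asserted convergence.

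Finally, choose a Dirac measure $\mu$ and a bounded $\theta$ for which the limit functional takes a negative value. It is at least one on a sufficiently large sphere $\|h\|=R$. For large $n$, the weakly lower semicontinuous function $F$ therefore attains its minimum over $\{\|u-\bar u\|\le Rt_n\}$ at an interior point different from $\bar u$. These points are local solutions and converge to $\bar u$. ∎

In three dimensions, we can place wells at all scales. This gives the converse of Theorem 4.3(iii).

**Theorem 5.5 (Every Measure Is a Curvature Term).** In the situation of Theorem 5.4, let $d=3$. For every finite signed measure $\mu$ on $A$, there is a model point with contact set $A$ that satisfies (4.5) and the expansion (4.7).

*Proof.* Choose finite sums of Dirac measures with weights $\mu_{n,i}$ at distinct sites $x_{n,i}\in\Sigma\setminus A$ that converge weakly-$*$ to $\mu$. We arrange that $\sum_i|\mu_{n,i}|\le|\mu|(A)$ and $\max_i\operatorname{dist}(x_{n,i},A)\to0$. The set $A':=A\cup\{x_{n,i}\}_{n,i}$ is compact and has zero capacity. Surround the sites by pairwise disjoint discs in $\Sigma\setminus A$, of radius $d_n$ in generation $n$.

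Let $J_1<J_2<\cdots$ be large integers, and put $\tau_l:=\exp(-\sqrt l)$. For $k=(n,i,l)$ with $J_n\le l<J_{n+1}$, define

$$
\xi_k:=x_{n,i}+l^{-1}\mathbf e,\quad r_k:=l^{-3},\quad\rho_k:=l^{-5},\quad t_k:=\tau_l,\quad\kappa_k:=2\mu_{n,i}(\tau_l-\tau_{l+1}).
$$

Here $c_k$ is comparable to $l^{-5}$, so $\sigma_k\le Cl^5\tau_l$. Thus $\delta(\sigma_k)$ decays faster than every power of $l^{-1}$. For sufficiently large $J_n$, we obtain a system of wells with $\sum_kc_k<\infty$ in which every well lies within distance $d_n/4$ of its site.

We claim that $\varepsilon_k\to0$ for a suitable choice of the $J_n$. Clearly $\operatorname{diam}N_k\to0$. By scaling, $c_k/\rho_k$ and $\operatorname{cap}(N_k)/\rho_k$ both tend to the Newtonian capacity of the unit disc. It remains to estimate $e_{Y_k}$ on $D_k$. Only wells with last index $l'\ge l/2$ enter the definition of $Z(\sigma_k)$. We split $Y_k$ into three parts and use (2.1):

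- Wells at the same site with $l/2\le l'\le l^2$, $l'\ne l$, contribute at most $Cl^2\sum_{l'\ge l/2}(l')^{-5}\le Cl^{-2}$.
- The remaining wells at this site lie in a ball of radius $Cl^{-2}$ at distance at least $c/l$ from $D_k$. They contribute at most $C/l$.
- The rest lies in $A'+\bar B_{C/J_n}$ at distance at least $d_n/2$ from $D_k$. It contributes at most $Cd_n^{-1}\operatorname{cap}(A'+\bar B_{C/J_n})$, which is below $1/n$ for large $J_n$.

This proves the claim.

Since $\sum_{t_k\le t}|\kappa_k|\le2|\mu|(A)t$, condition (4.5) follows from (5.2), and the right-hand side of (5.1) is $o(t^2)$. Extending the sum on the left of (5.1) to all wells changes it by at most $t^2\sum_{\sigma_k<t}c_k=o(t^2)$. Writing $-Th=tz$ with $\|z\|_*=1$, we arrive at

$$
\frac{F(\bar u+h)-F(\bar u)-\frac12Q(h)}{t^2}=2\sum_{l:\,\tau_l\le t}\frac{\tau_l-\tau_{l+1}}t\sum_i\mu_{n,i}\Big(z(\xi_{(n,i,l)})-\frac{\tau_l}t\Big)_++o(1),
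$$

where $n$ is determined by $l$.

The functions $(z-s)_+$ with $\|z\|_*\le1$ and $0\le s\le1$ form a relatively compact subset of $C(\bar\Omega)$. The inner sum therefore equals $\int(z-\tau_l/t)_+\,\mathrm d\mu+o(1)$ uniformly. As $\tau_{l+1}/\tau_l\to1$, the outer sum is a Riemann sum with vanishing mesh size. The right-hand side thus equals

$$
2\int_0^1\int_A(z-s)_+\,\mathrm d\mu\,\mathrm ds+o(1)=\int_Az_+^2\,\mathrm d\mu+o(1),
$$

uniformly in $z$. This is (4.7). ∎

## 6 Counterexamples: Coercivity without Optimality

So far, the curvature terms have been visible in fixed directions. We now construct descent directions that concentrate at a contact point.

### 6.1 Arbitrary Smooth Non-Subharmonic Obstacles

**Theorem 6.1 (Indistinguishable Stationary Points).** Let $\psi\in C^\infty(\bar\Omega)$ be non-subharmonic. Let $g:[0,\infty)\to[0,\infty)$ be non-decreasing with $g(t)/t\to\infty$ as $t\searrow0$. Then there are two model points $\bar u_1,\bar u_2$ with contact set $\{0\}$ and reduced objectives $F_1,F_2$ such that:

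(i) $F_i''(\bar u_i;h)=\|Th\|^2+\alpha\|h\|^2$ for all $h$ and $i=1,2$. The same value is obtained if only strongly convergent, or only constant, sequences of directions are admitted.

(ii) Both points satisfy $|\bar p|\le g(w)$ near the origin. In particular, $\int_{L_t}|\bar p|\,\mathrm d\operatorname{cap}\le g(t)$ for small $t$.

(iii) Quadratic growth holds at $\bar u_1$.

(iv) There are $h_n\to0$ in $C^\infty(\bar\Omega)$ with $F_2(\bar u_2+h_n)<F_2(\bar u_2)$ for all large $n$.

*Proof.* Equip $X:=H^2(\Omega)\cap H_0^1(\Omega)$ with the Hilbert norm $\|z\|_X^2:=\|z\|^2+\alpha\|\Delta z\|^2$, so that $Q(h)=\|Th\|_X^2$. Put $\xi_n^\pm:=\pm2^{-n}r_0\mathbf e$. Let $\omega_n$ be the norm of the functional $z\mapsto z(\xi_n^-)-z(\xi_n^+)$ on $X$, and set

$$
\ell_n(z):=\frac{z(\xi_n^-)-z(\xi_n^+)}{\omega_n}.
$$

Hölder continuity gives $\omega_n\to0$. Since $x_1\log\log(1/|x|)$ belongs to $H^2$ near the origin, $2^n\omega_n\to\infty$. Hence $\ell_n(z)\to0$ for smooth $z$ and, by density, for all $z\in X$.

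For a bounded sequence $b_n>0$, consider

$$
\Theta_n(z):=\frac{b_n}{\omega_n^2}\Big((z(\xi_n^+)-1)_+-(z(\xi_n^-)-2)_+\Big).
$$

The elementary inequality $(s-2)_+-(s'-1)_+\le(s-s'-1)_+\le(s-s')^2/4$ gives

$$
\Theta_n(z)\ge-\frac{b_n}4\ell_n(z)^2.\tag{6.1}
$$

Choose smooth $z_n\in X$ with $\ell_n(z_n)=1$ and $\|z_n\|_X\to1$. Their distance from the Riesz representatives of $\ell_n$ tends to zero. Thus $z_n\rightharpoonup0$ in $X$, and $z_n\to0$ uniformly. With the cut-off function $\chi$ from the proof of Lemma 5.2, put

$$
\phi_n:=\frac2{\omega_n}z_n+\Big(1-\frac2{\omega_n}z_n(\xi_n^+)\Big)\chi.
$$

Then $\phi_n(\xi_n^+)=1$, $\phi_n(\xi_n^-)=3$, and $\omega_n\|\phi_n\|_X\to2$.

We define $\bar u_1$ and $\bar u_2$ by Proposition 5.3, using respectively

$$
b_n:=1\qquad\text{and}\qquad b_n:=\tfrac12\omega_n^2\|\phi_n\|_X^2+\tfrac1n\longrightarrow2.
$$

In both cases, we take $\eta_n\le\omega_n/n^2$ so small that $\eta_n\|\Delta\phi_n\|_{C^n}\to0$. Assertion (ii) follows from the proposition and $\operatorname{cap}L_t\to0$.

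The intervals for $t$ in (5.6) cover all small positive numbers. Together with (6.1), this gives

$$
F_i(\bar u_i+h)-F_i(\bar u_i)\ge\frac12\|Th\|_X^2-\frac{b_n}4\ell_n(Th)^2-o(\|h\|^2),\tag{6.2}
$$

where $n$ depends on $h$ and tends to infinity as $h\to0$. For $b_n=1$, we obtain (iii).

Ad (i): Let $t_m\searrow0$, $h_m\rightharpoonup h$, and $n_m\to\infty$. Then

$$
\ell_{n_m}(Th_m)^2\le\|T(h_m-h)\|_X^2+o(1)=\|Th_m\|_X^2-\|Th\|_X^2+o(1).
$$

Since $\limsup b_n\le2$, (6.2) yields $F_i''(\bar u_i;h)\ge Q(h)$. Conversely, $\Theta_n(-Th/s_n)=0$ whenever $\|Th\|_*\le\eta_ns_n$. Applying (5.6) with $t=\eta_ns_n$ shows that, for each fixed $h$, the second-order difference quotients converge to $Q(h)$ along a suitable sequence of step sizes.

Ad (iv): Put $h_n:=s_n\Delta\phi_n$. Then $-Th_n=s_n\phi_n$ and, since $s_n\le\eta_n$, we have $h_n\to0$ in $C^\infty(\bar\Omega)$. For large $n$, we have $3\le\|\phi_n\|_*\le1/\eta_n$, so (5.6) applies with $t=s_n\|\phi_n\|_*$. As $\Theta_n(\phi_n)=-b_n/\omega_n^2$, it gives

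$$
F_2(\bar u_2+h_n)-F_2(\bar u_2)\le\frac{s_n^2}{\omega_n^2}\Big(-\frac1n+C\eta_n\Big)<0
$$

for large $n$. ∎

**Corollary 6.2 (Characterization of Subharmonic Obstacles).** Let Assumption 2.1 hold with $\psi\in C^\infty(\bar\Omega)$. The following are equivalent:

(i) $\Delta\psi\ge0$ in $\Omega$.

(ii) For every admissible $j$ and every strongly stationary $\bar u$, quadratic growth is equivalent to $F''(\bar u;h)>0$ for all $h\ne0$.

(iii) For every tracking objective with $y_d\in C^\infty(\bar\Omega)$, every strongly stationary point with $F''(\bar u;h)\ge\alpha\|h\|^2$ for all $h$ is locally optimal.

(iv) For every such tracking objective, (P) has exactly one local solution.

(v) For every such tracking objective, (P) has finitely many local solutions.

*Proof.* Theorem 3.1 gives (i) ⇒ (ii), and [CW, Corollary 5.3] gives (i) ⇒ (iv). The implications (ii) ⇒ (iii) and (iv) ⇒ (v) are immediate. If (i) fails, then (iii) fails by Theorem 6.1 and (v) fails by Theorem 5.4. ∎

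**Remark 6.3.**

- The two points in Theorem 6.1 share $\psi$, $\alpha$, $j''$, the contact set, the multipliers $\bar\lambda=\bar\eta=0$, the derivative $S'(\bar u;\cdot)=T$, and the second subderivative. They also share the Taylor series of $\bar y$, $\bar u$, $\bar p$ and $y_d$ on the contact set. No criterion that depends only on these data can be both necessary for quadratic growth and sufficient for local optimality.
- By Theorem 6.1(iv), the failure is not a two-norm discrepancy. It persists in every $C^m$-topology.
- By Theorem 6.1(ii), the pointwise assumption $\bar p\ge-\beta w$ in [CW, Theorem 3.3(i)] cannot be weakened to $\bar p\ge-g(w)$ for any non-decreasing $g$ with $g(t)/t\to\infty$.

### 6.2 Polynomial Data

The previous example uses functions that vanish to infinite order. For the second epi-derivative in the strong topology, we can give a polynomial example.

Let $\Omega=B_1\subset\mathbb R^3$ and $\gamma>0$. Define

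$$
\begin{gathered}
\bar u:=\gamma(1-|x|^2)(x_1^2-2x_2^2),\qquad w:=|x'|^4+(1+\gamma)x_3^2,\\
\bar y:=T\bar u,\qquad\psi:=\bar y-w,\qquad y_d:=\bar y-\alpha\Delta\bar u.
\end{gathered}
$$

All these functions are polynomials, because $q\mapsto\Delta((1-|x|^2)q)$ is bijective on the polynomials of degree at most four. We have $-\Delta\psi\ge2$, and $\bar u$ is strongly stationary for the tracking objective, with contact set $\{0\}$.

**Theorem 6.4 (A Polynomial Counterexample).** For every $\gamma>0$, the quotients $2t^{-2}(F(\bar u+th)-F(\bar u))$ epi-converge in the strong topology of $L^2(\Omega)$, as $t\searrow0$, to

$$
h\mapsto\begin{cases}\|Th\|^2+\alpha\|h\|^2&\text{if }Th(0)\ge0,\\+\infty&\text{otherwise.}\end{cases}
$$

Quadratic growth holds at $\bar u$ if $\gamma$ is small. If $\gamma$ is large, then $\bar u$ is not locally optimal.

*Proof.* The constants below do not depend on $\gamma$. We use $w\ge|x'|^4+x_3^2\ge|x|^4/2$ and $w(x',0)=|x'|^4$.

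*Step 1: Constant perturbations.* Let $\tau>0$ be small. Applying (4.3) to the disc of radius $(\tau/2)^{1/4}$ in $\{x_3=0\}$ gives $\|\lambda_\tau\|_{L^1}\ge c\tau^{5/4}$. By (4.2), the mass of $\lambda_\tau$ in $\{|x'|\le\varepsilon\tau^{1/4}\}$ is at most $C\tau(\varepsilon\tau^{1/4}+\tau^{1/2})$. For a small fixed $\varepsilon$, this is less than half the total. Since $\lambda_\tau$ is invariant under rotations about the $x_3$-axis,

$$
(\bar p,\lambda_\tau)=\frac{\alpha\gamma}2\int_\Omega(1-|x|^2)|x'|^2\lambda_\tau\,\mathrm dx\ge c\gamma\tau^{7/4}.\tag{6.3}
$$

For $\tau\le0$, we have $\lambda_\tau=0$.

*Step 2: General perturbations.* Let $\mathcal H\subset L^2(\Omega)$ be bounded, and put

$$
\omega(r):=\sup_{h\in\mathcal H}\Big(\|h\|_{L^2(B_{2r})}+r^{-1/2}\operatorname{osc}_{B_{2r}}Th\Big),\qquad\omega(0):=0.
$$

This function is bounded. If $\mathcal H$ is compact, approximation by smooth functions shows that $\omega(r)\to0$ as $r\searrow0$.

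For $h\in\mathcal H$ and small $t$, let $\phi:=-tTh$ and $\tau:=\phi(0)$. Let $r\ge0$ be minimal such that $r^4\ge2\tau$ and $\{v_\phi=0\}\subset\bar B_r$. Then $r=O(t^{1/4})$, and $\lambda_\phi$ and $\lambda_\tau$ are both supported in $\bar B_r$. Since $w\le\phi$ on $\{v_\phi=0\}$, we have $r^4\le2\tau_++2t\omega(r)r^{1/2}$. Therefore

$$
r^{7/2}\le C\big(\tau_+^{7/8}+t\omega(r)\big).
$$

By (2.2), $|v_\phi-v_\tau|\le2t\omega(r)r^{1/2}$ on $B_{2r}$. Lemma 2.3, with a cut-off function for $B_r$ supported in $B_{2r}$, now gives $\|\lambda_\phi-\lambda_\tau\|_{L^1}\le Ct\omega(r)r^{3/2}$. As $|\bar p|\le C\gamma r^2$ on $B_r$, we obtain

$$
|(\bar p,\lambda_\phi-\lambda_\tau)|\le C\gamma t\omega(r)\big(\tau_+^{7/8}+t\omega(r)\big).\tag{6.4}
$$

Together with (6.3) and Young's inequality, this yields

$$
(\bar p,\lambda_\phi)\ge c\gamma\tau_+^{7/4}-C\gamma\omega(r)^2t^2.\tag{6.5}
$$

Let $h_n\to h$ strongly and $t_n\searrow0$, and take $\mathcal H=\{h_n\}_n\cup\{h\}$. By (4.4) and (6.5), the lower limit of the quotients is at least $Q(h)$, and it is $+\infty$ if $Th(0)<0$. If $Th(0)\ge0$, then (6.4) shows that the quotients in the fixed direction $h$ converge to $Q(h)$. This proves the epi-convergence.

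Taking for $\mathcal H$ the unit ball and using (2.4), we find $F(\bar u+h)-F(\bar u)\ge(\alpha/2-C\gamma)\|h\|^2$ for small $h$. Quadratic growth follows for small $\gamma$.

*Step 3: Descent.* Fix $\varphi\in C_c^\infty(B_{1/4}(\mathbf e))$ with $\varphi\ge|x'|^4+1$ on the disc $D:=\bar B_{1/8}(\mathbf e)\cap\{x_3=0\}$. For small $r$, put $\phi:=r^4\varphi(\cdot/r)$ and $h:=\Delta\phi$. Then $\|h\|^2=Cr^7$.

The multiplier $\lambda_\phi$ vanishes a.e. outside $B_{r/4}(r\mathbf e)$, and $\bar p\le-c\gamma r^2$ on this ball. By (4.3), $\|\lambda_\phi\|_{L^1}\ge r^4\operatorname{cap}(rD)\ge cr^5$. Hence (2.3) and (2.4) give

$$
F(\bar u+h)-F(\bar u)\le(C-c\gamma)r^7.
$$

For large $\gamma$, the right-hand side is negative for all small $r$. ∎
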